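# Iterated Closures for 0,1 Programs: One Round of Sherali-Adams Cuts Can Be Worth Linearly Many Rounds of Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li compared the elementary closures of eighteen families of cuts by inclusion. When an inclusion fails, one may hope to restore it with a few more rounds of cuts. For pure 0,1 programs, we determine up to a constant factor the worst-case number of rounds of Chvátal, lift-and-project, split, Sherali-Adams or Lovász-Schrijver cuts needed to get inside each of the eighteen closures. In dimension $n$, it is always $1$, $\Theta(n)$ or $\Theta(n^2)$. The main new result is a polytope in $[0,1]^n$, for every large $n$, that has $O(n)$ constraints and an empty Sherali-Adams closure, yet remains nonempty after $\Omega(n)$ rounds of split cuts. The same polytope survives $k$ rounds of $t$-dimensional lattice cuts whenever $kt\le cn$, for an absolute constant $c>0$. This is best possible except for the value of $c$.

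**Key Words:** Integer programming, elementary closure, split rank, Sherali-Adams cut.

## 1 Introduction

Let $P\subseteq[0,1]^n$ be a rational polytope and $P_I$ its set of integer points. Each family $A$ of cuts has an *elementary closure* $P_A$, consisting of the points of $P$ that satisfy all its cuts. Cornuéjols and Li [6] compared eighteen such closures. A statement $P_B\not\subseteq P_A$ in their comparison says that one round of $B$-cuts does not replace one round of $A$-cuts. It leaves open whether two rounds do, or $\log n$ rounds. In this paper we find the order of the number of rounds needed, for all eighteen families $A$ and for the five operators $B$ described in Section 2.

The central case is that of Sherali-Adams cuts against split cuts. In [6, item (14)], the relation $P_D\not\subseteq P_{SA}$ is checked by computer on an instance with nine variables. We prove that $P_{SA}$ can be empty while linearly many rounds of split cuts leave $P$ nonempty. We know of no earlier linear separation in this direction. Au and Tunçel [1] found graphs whose stable set relaxations distinguish two rounds of Sherali-Adams cuts from two rounds of lift-and-project cuts. Oliveira and Pudlák [12] separated Lovász-Schrijver proofs from Chvátal proofs in terms of length.

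Linear lower bounds on the split rank itself were given by Cornuéjols and Li [7] and, with $O(n)$ constraints, by Dash and Dubey [8]. The latter paper also treats $t$-dimensional lattice cuts, using a different family of polytopes for each fixed $t$. Following Chvátal, Cook and Hartmann [4] and Buresh-Oppenheim et al. [3], these proofs protect a half-integral point by rounding its coordinates to 0 and to 1. The same roundings protect the point from Sherali-Adams cuts, so these proofs cannot separate the two families.

We take from this work the use of half-integral points, of expansion [3], and of linear algebra modulo 2 [8]. What is new is a system based on double counting, in which variables are rounded in signed blocks, and an adaptive choice of blocks that handles all $t$ on one polytope.

The other cases of the comparison rest on earlier work. Two examples come from Cook and Dash [5] and from Lovász and Schrijver [11]. The quadratic lower bound adapts the method of Rothvoß and Sanità [13], and the matching upper bound is due to Del Pia [9].

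## 2 Families of Cuts and Their Iterates

Throughout, $P$ is given by an integral system of inequalities that includes $0\le x\le 1$, and all variables are integer constrained. We use the names of [6] for the eighteen families. When a closure is used as an operator, we write $B(P)=P_B$, $B^0(P)=P$ and $B^{k+1}(P)=B(B^k(P))$. The operators below are all monotone with respect to inclusion.

### 2.1 Chvátal cuts and $C(P)$

If $h$ is integral and $hx\le\beta$ holds on $P$, then $hx\le\lfloor\beta\rfloor$ is a Chvátal cut. Gomory's fractional cuts form the family $F$. Those read from basic solutions and from basic feasible solutions form $FB$ and $FBF$. By [6],
$$P_C=P_F\subseteq P_{FB}\subseteq P_{FBF}.$$

### 2.2 Split cuts and $D(P)$, $L\&P(P)$

A split cut, or $D$-cut, holds on both $P\cap\{\pi x\le\pi_0\}$ and $P\cap\{\pi x\ge\pi_0+1\}$ for some integral $(\pi,\pi_0)$. The disjunctions on single variables give the simple disjunctive cuts $SD$ and the lift-and-project cuts $L\&P$. Applied to the cone of a basic solution, or of a basic feasible solution, they give the intersection cuts $IB$ and $IBF$.

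The suffix $+S$ denotes a strengthened family, whose closure lies in that of the original family. Gomory's mixed integer cuts come in the versions $MI$, $MIB$ and $MIBF$, and $MIR$ stands for mixed integer rounding.

By [6], $P_{L\&P}=P_{SD}=P_{IB}\subseteq P_{IBF}$ and $P_D=P_{MI}=P_{MIR}$. Moreover, $P_D\subseteq P_A$ for each of the sixteen families named so far.

### 2.3 Matrix cuts and $SA(P)$, $LS(P)$

Multiply each inequality valid for $P$ by each $x_j$ and each $1-x_j$. Replace $x_j^2$ by $x_j$, and replace $x_ix_j$ and $x_jx_i$ by one new variable. The projection of the resulting system onto the $x$-space is $P_{SA}$ [14]. Requiring also that the linearized matrix $\binom1x\binom1x^T$ be positive semidefinite gives $P_{LS}$. These are the operators $N$ and $N_+$ of [11], and
$$P_{LS}\subseteq P_{SA}\subseteq P_{L\&P}.$$

### 2.4 Lattice cuts and $L_t(P)$

For a convex set $Q\subseteq\mathbb R^n$ and an integer $t\ge1$, the *$t$-dimensional lattice closure* (see [8]) is
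$$L_t(Q)=\bigcap_{\Pi\in\mathbb Z^{t\times n}}\operatorname{conv}\{x\in Q:\ \Pi x\in\mathbb Z^t\}.$$
Clearly $L_1(P)\subseteq P_D$. More generally, $L_t(P)$ satisfies every cut obtained by imposing $t$ split disjunctions simultaneously.

If $\bar w$ is integral and $Q\times\{\bar w\}\subseteq Q'$, the definition gives
$$L_t^k(Q)\times\{\bar w\}\subseteq L_t^k(Q')\quad\text{for all }k. \tag{2.1}$$

## 3 Comparison of the Iterated Closures

Let $\rho_n(A,B)$ be the least $k\ge1$ such that $B^k(P)\subseteq P_A$ for every $P\subseteq[0,1]^n$ and every system describing $P$. We take for $B$ the operators $C$, $L\&P$, $D$, $SA$ and $LS$, which represent ten of the eighteen families. The other eight are defined through the bases or multipliers of a particular system, and we do not iterate them.

**Theorem 1.** *For pure 0,1 programs, $\rho_n(A,B)$ is given by Table 1.*

| Family $A$ | $B=C$ | $B=L\&P$ | $B=D$ | $B=SA$ | $B=LS$ |
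|---|---|---|---|---|---|
| FBF, FB, F, C | $1$ | $n$ | $1$ | $n$ | $n$ |
| IBF, IB, SD, L&P | $\Theta(n^2)$ | $1$ | $1$ | $1$ | $1$ |
| MIBF, IBF+S, MIB, IB+S, L&P+S, MI, MIR, D | $\Theta(n^2)$ | $n$ | $1$ | $n$ | $n$ |
| SA | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(n)$ | $1$ | $1$ |
| LS | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ | $1$ |

*Table 1: Rounds of $B$-cuts needed to replace one round of $A$-cuts*

The lower bounds in column $D$ follow from our main result.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there is a polytope $P\subseteq[0,1]^n$, defined by the bounds and at most $2n$ other inequalities, such that $P_{SA}=\emptyset$ and*
$$L_t^k(P)\ne\emptyset\quad\text{for all positive integers }k,t\text{ with }kt\le cn.$$

Items (1)–(3) collect the entries that follow from known results. Items (4)–(10) prove Theorem 2. Item (11) gives the lower bounds in column $C$.

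**(1) The upper bounds in Table 1 hold:**

The entries $1$ are the inclusions listed in Section 2. Since $n$ rounds of lift-and-project cuts produce $\operatorname{conv}(P_I)$ [2, 11], so do $n$ rounds of $D$, $SA$ or $LS$. This set lies in every $P_A$.

Del Pia [9] proved that $O(n^2)$ rounds of Chvátal cuts produce $\operatorname{conv}(P_I)$ for every polytope in $[0,1]^n$. This improves the bound $O(n^2\log n)$ of [10], and it is our only use of [9].

**(2) $\rho_n(A,B)\ge n$ for $A$ in the first or third row and $B=L\&P,\ SA,\ LS$:**

Let $P=\{x\in[0,1]^n:\ 2\sum_jx_j\ge1\}$. Cook and Dash [5] showed that $LS^{n-1}(P)\neq\operatorname{conv}(P_I)$. By monotonicity, the same holds for $SA$ and $L\&P$. It remains to check that $P_A=\operatorname{conv}(P_I)$, that is, that $\sum_jx_j\ge1$ holds on $P_A$.

At the basic feasible solution $(1/2,0,\dots,0)$, the tableau row of $x_1$ is $\sum_jx_j-s/2=1/2$, where $s$ is the slack. Its fractional cut and its mixed integer cut are both $s\ge1$, which is $\sum_jx_j\ge1$. The intersection cut is $x_1+2\sum_{j\ge2}x_j\ge1$, and this is also a lift-and-project cut. Strengthening replaces the disjunction on $x_1$ by the disjunction on $\sum_jx_j$, and again gives $\sum_jx_j\ge1$. This covers all the families in the two rows.

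**(3) $\rho_n(LS,B)\ge n-2$ for $B=L\&P,\ SA$:**

Let $P=\{x\in[0,1]^n:\ x_i+x_j\le1\text{ for }i\ne j\}$. Lovász and Schrijver [11] showed that $\sum_jx_j\le1$ holds on $P_{LS}$ and requires $n-2$ rounds of $SA$.

**(4) A system refuted by one round of Sherali-Adams cuts:**

Fix an integer $K\ge5$. Consider a hypergraph $(V,E)$ with $\nu$ vertices and $K\nu$ edges, each edge having five vertices. Introduce variables $x_v$ for $v\in V$ and $y_e,w_e$ for $e\in E$. Write
$$x(e)=\sum_{v\in e}x_v,\qquad g_v=\sum_{e\ni v}(y_e-x_v).$$
Let $R$ be the set of points $(x,y,w)$ of the unit cube satisfying
$$w_e\le y_e+x(e)\le 6-w_e\qquad(e\in E), \tag{3.1}$$
$$-4\le g_v\le4\qquad(v\in V). \tag{3.2}$$
Let $P=\{(x,y):\ (x,y,\mathbf 1)\in R\}$.

An integer point of $P$ would be a 2-coloring of the vertices and edges in which each edge disagrees with at least one of its vertices, and each vertex disagrees with at most four of its edges. Counting disagreements shows that there is none. One round of Sherali-Adams cuts performs this count.

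Let $\delta_{ve}$ be the linearization of $x_v+y_e-2x_vy_e$. The expression
$$y_e\,(6-w_e-y_e-x(e))+(1-y_e)(y_e+x(e)-w_e)$$
linearizes to $\sum_{v\in e}\delta_{ve}-w_e$. The expression
$$x_v(4+g_v)+(1-x_v)(4-g_v)$$
linearizes to $4-\sum_{e\ni v}\delta_{ve}$. Both are nonnegative in the lifted system. Therefore
$$\sum_{e\in E}w_e\le\sum_{e\in E}\sum_{v\in e}\delta_{ve}\le4\nu, \tag{3.3}$$
and $\sum_ew_e\le4\nu$ is valid for $R_{SA}$. The same computation with $w=\mathbf 1$ gives $K\nu\le4\nu$. Hence $P_{SA}=\emptyset$.

**(5) The hypergraph can be chosen to expand:**

Let $q=\lfloor\nu/(2000K)^4\rfloor$, and take $\nu$ large enough that $q\ge6$. We show, by the standard first moment argument, that some hypergraph satisfies
$$\Big|\bigcup_{e\in F}e\Big|\ge\frac{15}4|F|\qquad\text{for all }F\subseteq E\text{ with }|F|\le q. \tag{3.4}$$

Choose the edges independently and uniformly among the 5-subsets of $V$. If (3.4) fails for a set of $f\le q$ edges, these edges lie in a set of $u=\lfloor15f/4\rfloor$ vertices. The probability of this event is at most
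$$\binom{K\nu}{f}\binom{\nu}{u}\Big(\frac u\nu\Big)^{5f}
\le\Big(\frac{\mathrm eK\nu}f\Big)^f\mathrm e^{15f/4}\Big(\frac{15f}{4\nu}\Big)^{5f/4}
\le\Big(604K\,(f/\nu)^{1/4}\Big)^f<3^{-f}.$$
These bounds sum to less than 1.

Fix a hypergraph satisfying (3.4), and put $\sigma=\lfloor(q-2)/4\rfloor$. A set $T\subseteq V$ with $|T|\le15\sigma+7$ has fewer than $15q/4$ vertices, so it contains fewer than $q$ edges. Thus *(3.4) applies to every set of edges contained in such a $T$.*

**(6) Closed sets can be extended:**

For $T\subseteq V$, let $E(T)$ be the set of edges that meet $T$, and let $i(T)$ be the number of edges contained in $T$. For an integer $s\ge0$, call $T$ *$s$-closed* if

- (C1) every edge with at least two vertices in $T$ is contained in $T$;
- (C2) every vertex outside $T$ lies in at most one edge of $E(T)$;
- (C3) $|T|\le s+\frac72\,i(T)$ and $|T|\le15s$.

The empty set is 0-closed, and an $s$-closed set is $(s+1)$-closed.

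*If $T$ is $s$-closed, $s<\sigma$ and $v\notin T$, then some $(s+1)$-closed set $T'$ contains $T\cup\{v\}$.*

Start with $S=T\cup\{v\}$, which satisfies (C3) for $s+1$. As long as possible, perform one of the following steps.

If an edge violates (C1) for $S$, add its vertices to $S$. This adds at most three vertices and increases $i(S)$ by at least one.

If a vertex outside $S$ lies in two edges that meet $S$, add the vertices of both edges. Each has at most four vertices outside $S$, and one of these is common to both. So this adds at most seven vertices and increases $i(S)$ by at least two.

Either step preserves $|S|\le s+1+\frac72i(S)$. After the step, $|S|\le15\sigma+7$, so (3.4) gives
$$\tfrac{15}4\,i(S)\le|S|\le s+1+\tfrac72\,i(S).$$
Hence $i(S)\le4(s+1)$ and $|S|\le15(s+1)$. Thus (C3) is maintained. Since $S$ grows, the process stops, and its final set is the required $T'$.

**(7) Closed sets give half-integral points of $P$:**

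Index the coordinates of $z=(x,y)$ by $V\cup E$. A coordinate is *free for $T$* if it is not in $T\cup E(T)$. For an $s$-closed set $T$, call $z$ *$T$-good* if

- (G1) its free coordinates equal $1/2$ and its other coordinates are 0 or 1;
- (G2) every edge contained in $T$ has two vertices with different $x$-values;
- (G3) every $v\in T$ lies in at most four edges $e$ with $y_e\ne x_v$.

Let $G_s$ be the set of points that are $T$-good for some $s$-closed $T$. Then $G_0=\{\frac12\mathbf 1\}$ and $G_s\subseteq G_{s+1}$. We check that $G_s\subseteq P$.

If $e\subseteq T$, then $1\le x(e)\le4$ by (G2). Otherwise $e$ has at least four free vertices by (C1), and $2\le x(e)\le3$. In both cases (3.1) holds with $w_e=1$.

For $v\in T$, inequality (3.2) follows from (G3). For $v\notin T$, condition (C2) gives $|g_v|\le1/2$.

**(8) Good points can be rounded in independent blocks:**

Let $\chi^j$ denote the unit vector of coordinate $j$.

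*Let $T$ be $s$-closed with $s<\sigma$, and let $j$ be free for $T$. Then there are an $(s+1)$-closed set $T'\supseteq T$ and a set $\mathcal B$ of vectors with entries in $\{0,\pm1\}$, called blocks, with these properties:*

- *(a) The supports of the blocks partition the set of coordinates that are free for $T$ but not for $T'$.*
- *(b) For every $T$-good $z$ and all signs $\varepsilon_d=\pm1$, the point $z+\frac12\sum_{d\in\mathcal B}\varepsilon_dd$ is $T'$-good.*
- *(c) If $j$ is an edge, then $\chi^j$ is a block. If $j$ is a vertex, then some block is $\chi^j$ plus a sum of unit vectors of edges.*

If $j$ is a vertex, let $v=j$. If $j$ is an edge, let $v$ be any of its vertices. In both cases $v\notin T$. Take $T'$ from (6) and put $U=T'\setminus T$. By (5), inequality (3.4) applies to all sets of edges contained in $T'$.

*Pairs.* Let $F_0$ be the set of edges contained in $T'$ but not in $T$. By (C1), each has at most one vertex in $T$. A nonempty $F\subseteq F_0$ covers at least $3|F|+1$ vertices by (3.4), and hence at least $2|F|$ vertices of $U\setminus\{v\}$. Apply Hall's theorem to two copies of each edge. We obtain pairwise disjoint pairs
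$$\{a_e,b_e\}\subseteq e\cap(U\setminus\{v\}),\qquad e\in F_0.$$

*An order on $U$.* Let $S\subseteq U$ be nonempty, and let $F$ be the set of edges with at least two vertices in $S$. These edges are contained in $T'$. Therefore
$$\tfrac{15}4|F|\le|S|+\sum_{e\in F}(5-|e\cap S|),\qquad\text{that is,}\qquad\sum_{e\in F}\big(|e\cap S|-\tfrac54\big)\le|S|.$$
Since $r\le\frac83(r-\frac54)$ for $r\ge2$, we get $\sum_{e\in F}|e\cap S|<3|S|$. So some vertex of $S$ lies in at most two edges of $F$.

Starting from $S=U$, place such a vertex last, delete it from $S$, and repeat. In the resulting order, each $u\in U$ lies in at most two edges that contain an earlier vertex of $U$.

*Blocks.* Assign each edge of $E(T')\setminus E(T)$, other than $j$, to its earliest vertex in $U$. For $u\in U$, put
$$d^u=\chi^u+\sum_{e\text{ assigned to }u}\chi^e.$$
The blocks are $d^{a_e}-d^{b_e}$ for $e\in F_0$, the vectors $d^u$ for the unpaired vertices $u\in U$, and $\chi^j$ if $j$ is an edge. Property (a) holds by construction. Property (c) holds because $v$ is unpaired.

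Consider a point as in (b). It satisfies (G1) for $T'$ by (a). It agrees with $z$ on $T\cup E(T)$, so (G2) persists for edges contained in $T$, and (G3) persists for vertices of $T$. For $e\in F_0$ it has $x_{a_e}\ne x_{b_e}$, which completes (G2).

Finally, let $u\in U$. We have $y_e=x_u$ for every edge assigned to $u$. Any other edge through $u$ belongs to $E(T)$, or equals $j$, or contains an earlier vertex of $U$. By (C2) for $T$ and the choice of the order, there are at most $1+1+2=4$ such edges. This completes (G3).

**(9) If $s+t\le\sigma$ and a convex set $Q$ contains $G_{s+t}$, then $G_s\subseteq L_t(Q)$:**

Let $z$ be $T_0$-good, where $T_0$ is $s$-closed. Let $\Pi$ be an integral matrix with $t$ rows, and denote its columns by $\Pi_j$. We show that $z$ is the midpoint of two points $z^\pm\in Q$ with $\Pi z^\pm\in\mathbb Z^t$.

We build sets $T_0\subseteq T_1\subseteq\cdots$, with $T_i$ being $(s+i)$-closed, and a collection $\mathcal B$ of blocks, initially empty. At each stage, let $W\subseteq\mathbb F_2^t$ be the span of the vectors $\Pi d$, $d\in\mathcal B$, reduced modulo 2.

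Suppose that some coordinate $j$ free for $T_i$ has $\Pi_j\notin W$ modulo 2. Choose such a $j$, *taking an edge whenever possible*. Apply (8) to $T_i$ and $j$, call the new set $T_{i+1}$, and add the new blocks to $\mathcal B$.

Each step increases $\dim W$. If $j$ is an edge, then $\Pi_j$ enters $W$ by (8c). If $j$ is a vertex, then the columns of all edges free for $T_i$ already lie in $W$. The block $d$ of (8c) then has $\Pi d\in\Pi_j+W$, so $\Pi d$ was not in $W$.

Thus a step is only required when $i\le\dim W<t$. In that case $s+i<\sigma$, so (8) does apply. The process ends at some $T_\ell$ with $\ell\le t$, and all columns free for $T_\ell$ then lie in $W$.

By repeated use of (8b), the point $z+\frac12\sum_{d\in\mathcal B}\varepsilon_dd$ belongs to $G_{s+t}$ for every choice of signs. By convexity,
$$z+\tfrac12\sum_{d\in\mathcal B}\varepsilon_dd\in Q\qquad\text{for all }\varepsilon\in[-1,1]^{\mathcal B}. \tag{3.5}$$

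The integral vector $2z$ is odd exactly on the coordinates free for $T_0$. By (8a), these are partitioned into the supports of the blocks and the coordinates free for $T_\ell$. Hence
$$\Pi(2z)\equiv\sum_{d\in\mathcal B}\Pi d+\sum_{j\text{ free for }T_\ell}\Pi_j\pmod 2,$$
and the right side lies in $W$. So there is a sum $\bar d$ of distinct blocks, possibly empty, with $\Pi(2z)\equiv\Pi\bar d\pmod2$. The points $z^\pm=z\pm\frac12\bar d$ lie in $Q$ by (3.5), and $\Pi z^\pm$ is integral.

**(10) Theorem 2 holds, and $\rho_n(A,B)=\Omega(n)$ for $A=SA,\ LS$ and $B=L\&P,\ D$:**

By (7), $G_\sigma\subseteq P$. By (9) and induction on $k$, $G_{\sigma-kt}\subseteq L_t^k(P)$ whenever $kt\le\sigma$. In particular,
$$\tfrac12\mathbf 1\in L_t^k(P)\qquad\text{whenever }kt\le\sigma. \tag{3.6}$$

Take $K=5$ and $\nu=\lfloor n/6\rfloor$. Then $P$ has $6\nu$ variables and $12\nu\le2n$ inequalities besides the bounds. Add $n-6\nu$ variables subject only to their bounds. The Sherali-Adams closure is empty by the computation in (4). The sets $L_t^k$ with $kt\le\sigma$ are nonempty by (3.6) and (2.1). Since $\sigma\ge10^{-18}n$ for large $n$, Theorem 2 follows. We have not tried to optimize the constant.

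For this polytope, $P_{LS}=P_{SA}=\emptyset$, whereas
$$\emptyset\ne L_1^k(P)\subseteq D^k(P)\subseteq(L\&P)^k(P)\qquad\text{for }k\le cn.$$

**(11) $\rho_n(A,C)=\Omega(n^2)$ for every $A$ outside the first row:**

We follow the method of Rothvoß and Sanità [13]. They combine random knapsack weights with powers of two, and use simultaneous Diophantine approximation to limit the progress of each round along a segment. We need the slowly derived inequality to be a single intersection cut, so we give a complete argument.

*The weights.* Let $m$ be large, $L=m+11$ and $M=2^L$. Write $\|r\|$ for the distance from $r$ to the nearest integer. We claim that there is $a\in\mathbb Z_+^m$ with $\sum_ia_i<M$ such that $\alpha=a/M$ satisfies
$$\sum_{i=1}^m\|\lambda\alpha_i\|\ge\frac m{1000}\qquad\text{for all integers }\lambda\in[m,2^m]. \tag{3.7}$$

Choose $\theta_1,\dots,\theta_m$ independently and uniformly in $[0,1/m)$. For $\lambda\ge m$, the number $\lambda\theta_i$ is uniform on an interval of length at least 1. So $\|\lambda\theta_i\|\le1/256$ has probability at most $1/64$. The probability that this happens for at least $m/2$ indices is at most $2^m64^{-m/2}=4^{-m}$.

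Hence some $\theta$ has $\sum_i\|\lambda\theta_i\|\ge m/512$ for all integers $\lambda\in[m,2^m]$. Taking $a_i=\lfloor M\theta_i\rfloor$ changes each term by at most $1/2048$, which proves (3.7). The case $\lambda=m$ also shows that $\sum_i\alpha_i\ge1/1000$.

*The polytope.* Use variables $x\in[0,1]^m$, $u,u'\in[0,1]^L$ and $y,z\in[0,1]$. Put
$$\varphi=ax+\sum_{j=0}^{L-1}2^j(u_j+u'_j)+My,\qquad b=2M-1.$$
Let $P$ be defined by the bounds and the two constraints
$$\varphi\le b+Mz,\qquad\varphi\le b+M(1-z).$$

These constraints are linearly independent, and both are tight on the nonempty face $\{z=1/2,\ \varphi=b+M/2\}$. So their slacks $s_1,s_2$ are both nonbasic in some basic feasible solution. The cone of this solution satisfies both constraints, and the disjunction on $z$ gives the intersection cut $\varphi\le b$.

The tableau row of $z$ is $z+(s_2-s_1)/(2M)=1/2$. Its mixed integer cut $s_1+s_2\ge M$ is again $\varphi\le b$. By Section 2, this inequality holds on $P_A$ for every $A$ outside the first row.

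*Points of the integer hull.* Fix $x\in\{0,1\}^m$ and put $r=M-1-ax\in\{0,\dots,M-1\}$. Draw $\xi$ uniformly from $\{0,\dots,M-1\}$. Let $u$ and $u'$ be the binary expansions of $\xi$ and of $(r-\xi)\bmod M$. Set $y=1$ if $\xi\le r$ and $y=0$ otherwise, and draw $z$ uniformly from $\{0,1\}$. Every outcome has $\varphi=b$ and lies in $P_I$. Taking expectations gives
$$p(x)=\big(x,\ \tfrac12\mathbf 1,\ \tfrac12\mathbf 1,\ 1-\alpha x,\ \tfrac12\big)\in\operatorname{conv}(P_I).$$

*Points that survive.* Let $\bar p$ be the average of the points $p(x)$. Define
$$\Lambda_k=2m\Big(1+\frac{2000}m\Big)^k,\qquad\epsilon_k=\frac m{2000\Lambda_k},$$
so that $\epsilon_{k-1}-\epsilon_k=1/\Lambda_k$. Obtain $p^k$ from $\bar p$ by adding $\epsilon_k$ to the coordinate $y$. Then $\varphi(p^k)=b+M\epsilon_k>b$. We prove by induction that $p^k\in C^k(P)$ as long as $\Lambda_k\le2^m$.

For $k=0$, we have $\epsilon_0=1/4000\le\frac12\sum_i\alpha_i$. So $p^0$ satisfies the bounds, and it clearly satisfies the two constraints.

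Now let $k\ge1$. Let $h$ be an integral vector, with $hp\le\beta$ for all $p\in C^{k-1}(P)$, and suppose that $hp^k>\lfloor\beta\rfloor$. Let $h_i$ be the coefficient of $x_i$ and $\lambda$ that of $y$. Since all the points $p(x)$ satisfy the Chvátal cut,
$$h\bar p+\epsilon_k\lambda>\max_xhp(x)=h\bar p+\tfrac12\sum_i|h_i-\lambda\alpha_i|.$$
Thus $\lambda>0$, and $\sum_i\|\lambda'\alpha_i\|<2\epsilon_k\lambda'$ for every positive integer multiple $\lambda'$ of $\lambda$.

If $\lambda\le\Lambda_k$, some such multiple lies in $[m,\Lambda_k]$, because $\Lambda_k\ge2m$. This contradicts (3.7), since $2\epsilon_k\Lambda_k=m/1000$. If $\lambda>\Lambda_k$, then
$$hp^k=hp^{k-1}-\lambda/\Lambda_k<\beta-1<\lfloor\beta\rfloor,$$
again a contradiction. This completes the induction.

For large $m$ and $k\le m^2/4000$, we have $\Lambda_k\le2m\,\mathrm e^{m/2}\le2^m$, and so $C^k(P)\not\subseteq P_A$. The dimension is $3m+24$. For other dimensions, add one or two variables subject only to their bounds, and give them the value 0 in all the points above. This completes the proof of Theorem 1.

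## 4 Properties of the Separation

We consider two further questions about Sherali-Adams cuts. How much is gained by using several disjunctions at once? Can sublinearly many rounds of split cuts at least approximate the Sherali-Adams bound?

For the first question, $\lceil n/t\rceil$ rounds of $L_t$ produce $\operatorname{conv}(P_I)$ for every polytope $P\subseteq[0,1]^n$ [8, Theorem 2]. Together with Theorem 2, this gives
$$cn/t\le\rho_n(SA,L_t)\le\lceil n/t\rceil\qquad\text{for large }n\text{ and all }1\le t\le n.$$
So, up to a constant factor, reaching $P_{SA}$ takes as many rounds in the worst case as reaching the integer hull. Even one round of cuts using $\lfloor cn\rfloor$ simultaneous split disjunctions need not imply all Sherali-Adams cuts.

The answer to the second question is negative for every constant factor.

**Theorem 3.** *For every integer $K\ge5$ there is $c_K>0$ with the following property. For every sufficiently large $n$, there are a polytope $R\subseteq[0,1]^n$ containing an integer point and a linear function $f$ with 0,1 coefficients such that*
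$$\max_{L_t^k(R)}f\ \ge\ \frac K4\,\max_{R_{SA}}f\ >\ 0\qquad\text{whenever }kt\le c_Kn.$$

*Proof.* Take $R$ from (4), on the hypergraph of (5) with $\nu=\lfloor n/(2K+1)\rfloor$. Pad it to dimension $n$ as in (10), and let $f=\sum_ew_e$.

Setting $y_e=w_e=1$ for one edge and all other variables to 0 gives an integer point of $R$ with $f=1$. With (3.3), this shows that $1\le\max_{R_{SA}}f\le4\nu$.

By (3.6) and (2.1), the set $L_t^k(R)$ contains a point with $w=\mathbf 1$ whenever $kt\le\sigma$. There $f$ takes its largest possible value, $K\nu$. For fixed $K$, the number $\sigma$ grows linearly with $n$. ∎

The hypergraphs in (5) come from a probabilistic argument, and we do not have an explicit construction. The best constant in Theorem 2 also remains open.
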